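\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\ul}{\underline}
\newcommand{\Pad}{\Pi_{\mathrm{ad}}}

\title{Portfolio Optimization with Nondominated Priors:\\ A Minimax Theorem without Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the robust Merton problem for a logarithmic investor. The drift of the stock is an Ornstein--Uhlenbeck process with uncertain, time-dependent speed, level and noise, and the variance is an independent process with uncertain law. U\u{g}urlu stated a minimax theorem for the convex hull of such priors. We determine when the convex hull can be dropped for an investor who sees only prices. This is possible for all horizons and all sets of variance laws if and only if the interval of possible levels meets the segment joining the interest rate to the initial drift. The set of variance laws may be nondominated, nonconvex and noncompact, and the optimal strategy is an explicit Kalman--Bucy rule that does not depend on it. When the condition fails, we bound the loss of this rule. For GARCH variance with three further uncertain parameters, we also obtain a saddle point. It is explicit if the variance starts at or below its largest possible level.
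\end{abstract}

\noindent{\em Mathematics Subject Classification}: 91G10; 93E20; 93E11\\
\noindent{\em Keywords}: Merton problem; Knightian uncertainty; Minimax theorem; Kalman--Bucy filter

\section{Introduction}

Since Merton \cite{M}, portfolio choice in continuous time has mostly been studied under one given law for the prices. The parameters of this law, above all those of the drift, are hard to estimate. An investor who follows Gilboa and Schmeidler \cite{GS} therefore keeps a set of priors and judges each strategy by its worst expected utility. If the order of maximization and minimization can be exchanged, her problem reduces to a search for the least favourable prior.

For dominated convex sets of priors, this exchange is treated in \cite{Q,SW}. In the nondominated case, \cite{DK} proves a minimax theorem for bounded utilities. The duality theory of \cite{BKN} covers convex compact sets of priors. It is applied to path-dependent coefficients in \cite{CN}, where logarithmic utility requires a bound on the market price of risk or a bounded elliptic volatility. Explicit solutions are found in \cite{BP,NN,KW} when drift and volatility move freely in a fixed convex set, and \cite{BIMT} solves a long-run problem with observed factors.

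When the drift is an unobserved Ornstein--Uhlenbeck (OU) process with known parameters, the optimal strategy is built from the Kalman--Bucy filter \cite{L,B}. In \cite{SaW}, a filter supplies confidence sets for a sequence of local max-min problems. The work closest to our argument is \cite{BLA}. It computes the long-run return of a misspecified steady-state filter for a centred drift with constant parameters and constant volatility, and shows how this return varies with the speed and the signal-to-noise ratio. Tuning a filter to least favourable second moments is a classical idea in minimax estimation \cite{VP}.

U\u{g}urlu \cite{U} considers an OU drift and a variance given by the GARCH diffusion of \cite{N}, with uniformly bounded uncertain speeds and levels. His Theorem 2.1 is the minimax identity over the \emph{convex hull} of the priors. To solve the problem one needs the identity over the priors themselves, and \cite[Section 3]{U} deduces it from the linearity of expectation. This step is not valid in general (Remark \ref{rem:two}). The optimal utility is only convex in the prior, and a mixture can be strictly worse than each of its components. A mixture is also no longer an OU model, so minimax theorems for convex sets do not settle the question.

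We settle it here, with the following results.
\begin{itemize}
\item Suppose that the interval of possible levels of the drift meets the segment between the interest rate and the initial drift. Then the minimax identity holds \emph{without convex hull} for an investor who sees only prices (Theorem \ref{thm:main}(i)). The noise of the drift may also be uncertain and unbounded, and the set of variance laws is arbitrary. One explicit strategy is optimal for all these sets and all horizons.
\item If the speed is uncertain, this condition is necessary, even for sets of two GARCH laws (Theorem \ref{thm:main}(iii)). Without it, we still bound the loss of the explicit strategy (Theorem \ref{thm:main}(ii)).
\item In the OU--GARCH model with all six parameters uncertain, we find a least favourable model (Theorem \ref{thm:saddle}). If the variance starts at or below its largest level, this model is explicit, and it is the same whether the investor observes the prices, the drift or the driving noises.
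\end{itemize}
The main step writes the gain of a misspecified filter as a sum of squares of \emph{positive} linear functionals of the drift. Covariance functions can then be compared entry by entry, and no convexity of the set of priors is needed.

Section 2 sets up the model and states the minimax theorem, whose first two parts are proved there. Section 3 solves the OU--GARCH problem. Section 4 proves necessity, and Section 5 concludes.

\section{Model Dynamics and the Minimax Theorem}

\subsection{Framework}
Fix $T>0$ and a complete probability space $(\Omega,\mathcal F,\mathbb P_0)$ with independent Brownian motions $W^S,W^\mu,W^\nu$. Let $\cV$ be a $\sigma$-field that is independent of $(W^S,W^\mu)$ and for which $W^\nu$ is measurable. Integrals against $W^S$ and $W^\mu$ are taken in the augmentation of $\cV\vee\sigma(W^S_s,W^\mu_s:s\le t)$, and integrals against $W^\nu$ in its own augmented filtration. We write $\E$ for expectation under $\mathbb P_0$, $\E_\cV$ for conditional expectation given $\cV$, and $\int f$ for $\int_0^Tf_t\,dt$. Ordinary differential equations are understood to hold almost everywhere.

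\subsection{Model Dynamics}
There is a riskless asset with rate $r$ and a stock with dynamics
\begin{equation}\label{eq:S}
dS_t=S_t(\mu_t\,dt+\sqrt{\nu_t}\,dW^S_t),\qquad
d\mu_t=\theta_t(\eta_t-\mu_t)\,dt+\sigma_t\,dW^\mu_t .
\end{equation}
The constants $S_0>0$ and $\mu_0$ are given. The \emph{drift parameter} $a=(\theta,\eta,\sigma)$ is a triple of bounded Borel functions of time. The process $\nu$ is a \emph{variance model}, by which we mean a continuous, strictly positive, $\cV$-measurable process with $\E\int(\nu+1/\nu)<\infty$. Put
\[
x=\mu-r,\qquad w=1/\nu,\qquad R_t=\int_0^t\frac{dS_s}{S_s}-rt .
\]
Then $x=m+Z$, where $m_t=\E x_t$ and $Z_t=\int_0^te^{-\int_s^t\theta}\sigma_s\,dW^\mu_s$. For every constant $p$,
\begin{align}
m_t&=p-r+(\mu_0-p)e^{-\int_0^t\theta}+\int_0^t\theta_s(\eta_s-p)e^{-\int_s^t\theta}\,ds,\label{eq:mean}\\
C(s,t)&:=\E[Z_sZ_t]=\int_0^{s\wedge t}\sigma_u^2\,e^{-\int_u^s\theta-\int_u^t\theta}\,du,\qquad v_t:=C(t,t).\label{eq:cov}
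\end{align}

A \emph{GARCH model} is the solution of
\begin{equation}\label{eq:garch}
d\nu_t=\kappa_t(\zeta_t-\nu_t)\,dt+\xi_t\nu_t\,dW^\nu_t
\end{equation}
with a constant $\nu_0>0$ and bounded nonnegative coefficients. Here $\kappa$ is deterministic and Borel, while $\zeta$ and $\xi$ are progressively measurable in the filtration of $W^\nu$. Let $\rho^\kappa_t$ be the probability measure on $[0,t]$ with $\rho^\kappa_t([0,s])=e^{-\int_s^t\kappa}$. Put $\tilde\zeta_0=\nu_0$ and $\tilde\zeta_s=\zeta_s$ for $s>0$. Variation of constants gives
\begin{equation}\label{eq:rep}
\nu_t=\int_{[0,t]}\tilde\zeta_s\,\cE_{s,t}\,\rho^\kappa_t(ds),\qquad
\cE_{s,t}=\exp\Big(\int_s^t\xi_u\,dW^\nu_u-\frac12\int_s^t\xi_u^2\,du\Big).
\end{equation}
In \cite{U}, the coefficients $\theta,\eta,\kappa,\zeta$ are deterministic step functions, denoted there by $\theta^\mu,\eta^\mu,\theta^\sigma,\eta^\sigma$, and $\sigma,\xi$ are known constants.

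\subsection{Model Uncertainty}
Fix $0<\ul\theta\le\bar\theta<\infty$, a compact interval $I=[\ul\eta,\bar\eta]$, and $0<\ul\sigma\le\bar\sigma\le\infty$ with $\ul\sigma$ finite. Let $\cA$ be the set of drift parameters with
\[
\ul\theta\le\theta_t\le\bar\theta,\qquad \eta_t\in I,\qquad \ul\sigma\le\sigma_t\le\bar\sigma .
\]
Parameters that agree almost everywhere are identified. Our results turn on the condition
\begin{equation}\tag{H}
I\cap[\min(r,\mu_0),\max(r,\mu_0)]\ne\emptyset .
\end{equation}
It holds, for example, if $\mu_0\in I$ or $r\in I$.

\begin{definition}\label{def:a}
Let $a^*=(\bar\theta,\eta^*,\ul\sigma)\in\cA$, where $\eta^*$ is chosen as follows.
\begin{itemize}
\item If $r\notin I$, then $\eta^*$ is the endpoint of $I$ nearest to $r$, and we put $\tau=\infty$.
\item If $r\in I$, then $\eta^*$ equals $\ul\eta$ (if $\mu_0>r$) or $\bar\eta$ (if $\mu_0<r$) until the first time $\tau\in[0,\infty]$ at which $\E\mu_t=r$. From then on, $\eta^*=r$.
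\end{itemize}
Quantities that belong to $a^*$ carry a star.
\end{definition}

We need two a priori estimates.

\begin{lemma}\label{lem:mom}
Every GARCH model satisfies $\sup_{t\le T}\E[\nu_t^n+\nu_t^{-n}]<\infty$ for all $n\ge1$, and so is a variance model. If $\tilde\zeta\ge\delta>0$, then $\E\nu_t^{-2}\le\delta^{-2}e^{3\|\xi\|_\infty^2T}$, whatever $\kappa$ is.
\end{lemma}
\begin{proof}
For $p\notin(0,1)$ we have $\E\cE_{s,t}^p\le\exp(\frac12p(p-1)\|\xi\|^2_\infty T)$. Jensen's inequality in \eqref{eq:rep} gives the bound on positive moments and the last claim. For negative moments in general, use $\nu_t\ge\nu_0e^{-\|\kappa\|_\infty T}\cE_{0,t}$.
\end{proof}

\begin{lemma}\label{lem:order}
Let $a\in\cA$. Then $C(s,t)\ge C^*(s,t)$ for all $s,t$. If {\rm(H)} holds, then $m^*_t(m_t-m^*_t)\ge0$. If {\rm(H)} fails, then
\[
m^*_t(m_t-m^*_t)\ge-De^{-\ul\theta t},\qquad D:=\operatorname{dist}(\mu_0,I)\,\max_{p\in I}|p-r| .
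\]
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:cov}. The others are invariant under reflection of $\mu_0$, $\eta$ and $I$ about $r$.

Assume (H). If $\mu_0=r$, then $r\in I$ and $m^*\equiv0$. Otherwise we may take $\mu_0>r$, so that $\ul\eta\le\mu_0$ and $r\le\bar\eta$. For $t<\tau$, formula \eqref{eq:mean} with $p=\ul\eta$ gives
\[
m_t\ge\ul\eta-r+(\mu_0-\ul\eta)e^{-\bar\theta t}=m_t^*>0 .
\]
For $t\ge\tau$ we have $m^*_t=0$.

If (H) fails, we may assume that $b=\ul\eta-r$ and $c=\ul\eta-\mu_0$ are positive. Then $m_t^*=b-ce^{-\bar\theta t}$. Formula \eqref{eq:mean} with $p=\ul\eta$ and with $p=\bar\eta$ gives
\begin{equation}\label{eq:env}
b-ce^{-\ul\theta t}\le m_t\le\bar\eta-r-(\bar\eta-\mu_0)e^{-\bar\theta t}.
\end{equation}
Hence both $m^*_t$ and $m_t-m^*_t$ lie in $[-ce^{-\ul\theta t},\bar\eta-r]$, and their product is at least $-c(\bar\eta-r)e^{-\ul\theta t}$.
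\end{proof}

\subsection{Alternative Models}
A \emph{model} is a pair $\gamma=(a,\nu)$ with $a\in\cA$ and $\nu$ a variance model. Its \emph{prior} $Q^\gamma$ is the law of $(R,\nu)$. This pair carries the same information as $S$, because $\langle R\rangle_t=\int_0^t\nu_s\,ds$. For a nonempty set $\Gamma$ of models, $\Gamma^c$ denotes the set of finitely supported probability measures on $\Gamma$. It represents the convex hull of the priors.

\begin{lemma}\label{lem:equiv}
Two priors are equivalent if the laws of their variance models are equivalent. Two GARCH models with deterministic coefficients, the same $\nu_0$ and constant $\xi,\xi'>0$ have equivalent laws if $\xi=\xi'$, and singular laws otherwise.
\end{lemma}
\begin{proof}
Given $\cV$ and $W^\mu$, the process $\int_0^\cdot\sqrt w\,dR$ is a Cameron--Martin shift of $W^S$. So the conditional law of $R$ given $\nu$ is equivalent to that of $\int_0^\cdot\sqrt\nu\,dW^S$, which does not involve $a$. This proves the first claim.

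For the second, $U=\xi^{-1}\log(\nu/\nu_0)$ solves $dU_t=f(t,U_t)\,dt+dW^\nu_t$ with $f$ bounded on compact sets. Thus $\int_0^Tf(t,u_t)^2dt<\infty$ for every continuous path $u$, and the law of $U$ is equivalent to Wiener measure by \cite[Theorem 7.7]{LS}. Finally, $\langle\log\nu\rangle_T=\xi^2T$ separates different values of $\xi$.
\end{proof}

In particular, the priors of \cite{U} are mutually equivalent. They become nondominated when $\xi$ is uncertain, which we allow.

\subsection{Financial Scenario}
The investor observes a process $Y$. We distinguish
\begin{itemize}
\item \emph{price information}, $Y=(R,\nu)$;
\item \emph{full information}, $Y=(R,\nu,\mu)$;
\item \emph{noise information}, $Y=(W^S,W^\mu,W^\nu)$.
\end{itemize}
All three occur in \cite{U}: the priors are laws of $S$, the proposed strategy uses $\mu$, and the lemmas fix a process on the reference space while the parameters vary. Price information is our main case.

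\begin{definition}
A \emph{strategy} is a real Borel functional $\pi(t,y)$ of time and a continuous path, with $\pi(t,y)=\pi(t,y_{\cdot\wedge t})$. In each model, $\pi_t=\pi(t,Y)$ is the fraction of wealth held in the stock. Given $\Gamma$, we write $\pi\in\Pad$ if $\E\int\nu\pi^2<\infty$ in every model of $\Gamma$.
\end{definition}

Bounded strategies are admissible. Wealth obeys $dX_t=X_t(r\,dt+\pi_t\,dR_t)$, so
\begin{equation}\label{eq:F}
\E\log X_T=\log X_0+rT+F(\pi,\gamma),\qquad F(\pi,\gamma):=\E\int\Big(\pi x-\frac12\nu\pi^2\Big).
\end{equation}
This is finite, since $\E\int wx^2<\infty$ by independence. We extend $F(\pi,\cdot)$ affinely to $\Gamma^c$.

\subsection{Investor's Problem}
Define
\[
V_-=\sup_{\pi\in\Pad}\inf_{\gamma\in\Gamma}F(\pi,\gamma),\quad
V_c=\inf_{\gamma\in\Gamma^c}\sup_{\pi\in\Pad}F(\pi,\gamma),\quad
V_+=\inf_{\gamma\in\Gamma}\sup_{\pi\in\Pad}F(\pi,\gamma).
\]
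The investor's value $V_-$ is unchanged if $\Gamma$ is replaced by $\Gamma^c$. Hence $V_-\le V_c\le V_+$. The identity of \cite[Theorem 2.1]{U} is $V_-=V_c$, and we seek the stronger identity $V_-=V_+$. A problem posed at a later date $t_i$, from known values of $\mu$ and $\nu$, is of the same form with horizon $T-t_i$.

With full information, $\pi=x/\nu$ maximizes the integrand in \eqref{eq:F} in all models at once, so $V_-=V_+$ is immediate. Consider now price information. For $a\in\cA$, define
\begin{align}
d\hat x^a_t&=\theta_t(\eta_t-r-\hat x^a_t)\,dt+w_tP_t\,(dR_t-\hat x^a_t\,dt),&\hat x^a_0&=\mu_0-r,\label{eq:filter}\\
\dot P&=\sigma^2-2\theta P-wP^2,&P_0&=0,\label{eq:P}
\end{align}
and put $\pi^a=w\hat x^a$. Solving the linear equation \eqref{eq:filter} involves one stochastic integral, of a continuous integrand against $R$. By \cite{K}, this integral is a non-anticipating Borel functional of integrand and integrator that does not depend on their law. So $\pi^a$ is a strategy, and \eqref{eq:filter} holds in every model.

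In the model $\gamma=(a,\nu)$, apply the Kalman--Bucy theorem \cite[Chapter 10]{LS} conditionally on $\cV$. It says that $\hat x^a_t$ and $P_t$ are the conditional mean and variance of $x_t$ given $\cV$ and $(R_s)_{s\le t}$. Moreover, the innovation $\int_0^\cdot\sqrt w\,(dR-\hat x^a\,dt)$ is a Brownian motion given $\cV$. Therefore
\begin{equation}\label{eq:square}
F(\pi,\gamma)=J(\gamma)-\frac12\E\int\nu(\pi-\pi^a)^2,
\end{equation}
where
\begin{equation}\label{eq:G}
J(a,\nu)=\E\,G_a(1/\nu),\qquad G_a(w)=\frac12\int w\,(m^2+v-P).
\end{equation}
Truncations of $\pi^a$ are admissible, so $V_+=\inf_\Gamma J$. We can now state the main result.

\begin{theorem}\label{thm:main}
Assume price information. Let $\cN$ be any nonempty set of variance models, and let $\{a^*\}\times\cN\subset\Gamma\subset\cA\times\cN$. Then $\pi^*:=\pi^{a^*}$ is admissible, and the following hold.
\begin{enumerate}
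\item[\rm(i)] If {\rm(H)} holds, then
\[
\inf_{\gamma\in\Gamma}F(\pi^*,\gamma)=V_-=V_c=V_+=\inf_{\nu\in\cN}\E\int_0^T\frac{(m^*_t)^2+v^*_t-P^*_t}{2\nu_t}\,dt .
\]
\item[\rm(ii)] If {\rm(H)} fails, then
\[
V_+-\inf_{\gamma\in\Gamma}F(\pi^*,\gamma)\le D\sup_{\nu\in\cN}\int_0^Te^{-\ul\theta t}\,\E[1/\nu_t]\,dt .
\]
In particular, if $\E[1/\nu_t]\le M$ throughout, the left side is at most $DM/\ul\theta$ for every $T$.
\item[\rm(iii)] Suppose that {\rm(H)} fails and $\ul\theta<\bar\theta$, and fix constants $\nu_0,\xi>0$. For every sufficiently large $T$ there are GARCH models $\nu^1,\nu^2$, with these $\nu_0$ and $\xi$, constant speeds, and positive deterministic step functions as levels, such that $V_-<V_+$ for $\Gamma=\cA\times\{\nu^1,\nu^2\}$.
\end{enumerate}
\end{theorem}

We prove (i) and (ii) through two lemmas, and (iii) in Section 4. For $a\in\cA$ and a bounded Borel function $w\ge0$, we pair \eqref{eq:P} with the backward equation
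\begin{equation}\label{eq:beta}
-\dot\beta=w-2\theta\beta-\sigma^2\beta^2,\quad\beta_T=0,\qquad\text{and put}\quad\Sigma=\frac{P}{1+P\beta}.
\end{equation}
By comparison, $0\le\Sigma\le P\le v$ and $0\le\beta\le\int w$, so the solutions exist on $[0,T]$. The function $\Sigma$ is the smoothing variance of the two-filter formula \cite{FP}, although we use only its definition.

\begin{lemma}\label{lem:sos}
Let $y$ be continuous, and let $\dot u=-\theta u+wP(y-u)$ with $u_0=0$. Then
\[
\int w\,(2uy-u^2)=\int\sigma^2\lambda^2,\qquad\lambda_t:=\int_t^Tk(t,s)\,y_s\,ds,
\]
where $k(t,s)=w_s\exp\big(-\int_t^s(\theta+\sigma^2\beta)\big)\ge0$. In particular, $\int wu^2\le4\int wy^2$.
\end{lemma}
\begin{proof}
Put $h=\theta+\sigma^2\beta$ and $\ell=\lambda-\beta u$. We have $\dot\lambda=h\lambda-wy$. From \eqref{eq:P} and \eqref{eq:beta},
\[
\dot\Sigma=\frac{\dot P-P^2\dot\beta}{(1+P\beta)^2}=\sigma^2-2h\Sigma,\qquad
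\dot\ell=h\ell-(1+P\beta)\,w\,(y-u).
\]
Consequently,
\begin{align*}
\frac d{dt}(\Sigma\ell^2)&=\sigma^2\ell^2-2wP(y-u)\ell,\\
\frac d{dt}(2\lambda u-\beta u^2)&=2u\dot\lambda+2\ell\dot u-\dot\beta u^2\\
&=\sigma^2(\lambda^2-\ell^2)+2wP(y-u)\ell-w(2uy-u^2).
\end{align*}
So $\Sigma\ell^2+2\lambda u-\beta u^2$ has derivative $\sigma^2\lambda^2-w(2uy-u^2)$. It vanishes at $0$, where $\Sigma=u=0$, and at $T$, where $\lambda=\beta=0$. This proves the identity. It follows that $\int wu^2\le2\int wuy$, and the Cauchy--Schwarz inequality gives the last claim.
\end{proof}

\begin{lemma}\label{lem:mis}
In every model $(a,\nu)$ we have $\E\int\nu(\pi^*)^2<\infty$ and
\begin{equation}\label{eq:mis}
F(\pi^*,(a,\nu))\ge J(a^*,\nu)+\int_0^Tm^*_t(m_t-m^*_t)\,\E w_t\,dt .
\end{equation}
\end{lemma}
\begin{proof}
We condition on $\cV$, so that $w$ is a fixed continuous function. Let $y=x-m^*$. Define $u$, $\lambda$ and $k$ by Lemma \ref{lem:sos} for the parameter $a^*$, and write $\hat x=\hat x^{a^*}$. Since $dR=x\,dt+\sqrt\nu\,dW^S$, equation \eqref{eq:filter} gives
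\[
\hat x=m^*+u+n,\qquad dn_t=-(\bar\theta+w_tP^*_t)\,n_t\,dt+\sqrt{w_t}\,P^*_t\,dW^S_t,\quad n_0=0 .
\]
Given $\cV$, the process $n$ is centred, Gaussian and independent of $(y,u)$. Its variance $q$ solves $\dot q=-2(\bar\theta+wP^*)q+w(P^*)^2$, and does not depend on $a$. The function $P^*$ solves the same equation with the additional source $\ul\sigma^2$. Hence $q\le P^*\le\ul\sigma^2T$. Together with $\int wu^2\le4\int wy^2$, this gives $\E_\cV\int w\hat x^2\le M_a\int w$ for a constant $M_a$. The first claim follows.

Next,
\[
2\hat xx-\hat x^2=(m^*)^2+2m^*y+(2uy-u^2)+2n(y-u)-n^2 .
\]
By Lemma \ref{lem:sos},
\begin{equation}\label{eq:three}
\E_\cV\int w(2\hat xx-\hat x^2)=\int w\big((m^*)^2-q\big)+2\int w\,m^*(m-m^*)+\ul\sigma^2\int\E_\cV\lambda^2 .
\end{equation}
The kernel $k$ is nonnegative and does not depend on $a$. So Lemma \ref{lem:order} yields
\begin{align*}
\E_\cV\lambda_t^2&\ge\int_t^T\!\!\int_t^Tk(t,s)k(t,s')\,C(s,s')\,ds\,ds'\\
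&\ge\int_t^T\!\!\int_t^Tk(t,s)k(t,s')\,C^*(s,s')\,ds\,ds',
\end{align*}
with equality throughout for $a=a^*$. Thus \eqref{eq:three} exceeds its value for $a=a^*$ by at least $2\int w\,m^*(m-m^*)$. Take expectations and use $F(\pi^*,(a^*,\nu))=J(a^*,\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i) and (ii)]
Admissibility is part of Lemma \ref{lem:mis}. Under (H), Lemmas \ref{lem:order} and \ref{lem:mis} give the first inequality in
\[
\inf_{\gamma\in\Gamma}F(\pi^*,\gamma)\ge\inf_{\nu\in\cN}J(a^*,\nu)\ge V_+\ge V_c\ge V_-\ge\inf_{\gamma\in\Gamma}F(\pi^*,\gamma).
\]
The second holds because $\{a^*\}\times\cN\subset\Gamma$. This proves (i). If (H) fails, the same lemmas give the first inequality up to the error stated in (ii).
\end{proof}

\begin{remark}
The parameter $a^*$ has at most one jump, and it is constant if $r\notin(\ul\eta,\bar\eta)$. So (i) and (ii) also apply when $\cA$ is restricted to step functions, provided a jump at $\tau$ is permitted if $0<\tau<T$.
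\end{remark}

For completeness, we show that in the setting of \cite{U} the weaker identity $V_-=V_c$ needs neither (H) nor a uniform bound on the parameters. Full information was treated above. In the other two cases the laws of $Y$ are equivalent, by Lemma \ref{lem:equiv} for price information. The following argument, of the kind familiar from the dominated theory \cite{Q,SW}, then applies.

\begin{proposition}\label{prop:hull}
If the laws of $Y$ in the models of $\Gamma$ are mutually equivalent, then $V_-=V_c$ and the supremum defining $V_-$ is attained.
\end{proposition}
\begin{proof}
Let $H_\gamma$ be the Hilbert space of strategies with squared norm $\E\int\nu\pi^2$ in the model $\gamma$. These are $L^2$ spaces of equivalent measures. On $H_\gamma$, the map $F(\cdot,\gamma)$ is a bounded linear functional minus half the squared norm. Hence, for $\varepsilon>0$, the set $B_{\gamma,\varepsilon}=\{F(\cdot,\gamma)\ge V_c-\varepsilon\}$ is a closed ball. By Fatou's lemma, it is closed under almost everywhere convergence.

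For finitely many models $\gamma_i$, the minimax theorem \cite{Si} on the simplex of weights gives $\sup_\pi\min_iF(\pi,\gamma_i)\ge V_c$. So the balls have the finite intersection property. Fix $\gamma_0\in\Gamma$. The sets $B_{\gamma,\varepsilon}\cap B_{\gamma_0,1}$ are convex, bounded and closed in $H_{\gamma_0}$, hence weakly compact. They have a common point $\pi$, which is admissible and satisfies $\inf_\Gamma F(\pi,\cdot)\ge V_c$.
\end{proof}

\section{The Optimal Solution of the OU--GARCH Problem}

Fix $\nu_0,\bar\zeta,\ul\xi>0$ and $0\le\ul\kappa\le\bar\kappa<\infty$. Let $\cN_0$ be the set of GARCH models starting at $\nu_0$ with
\[
\ul\kappa\le\kappa\le\bar\kappa,\qquad 0\le\zeta\le\bar\zeta,\qquad\xi\ge\ul\xi .
\]
By Lemma \ref{lem:equiv}, the resulting priors are nondominated. Write $\nu^\kappa$ for the model with coefficients $(\kappa,\bar\zeta,\ul\xi)$.

\begin{theorem}\label{thm:saddle}
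Assume {\rm(H)} and $\nu_0\le\bar\zeta$. Put $\nu^*=\nu^{\bar\kappa}$ and $\gamma^*=(a^*,\nu^*)$, and let $\Gamma\subset\cA\times\cN_0$ contain $\gamma^*$. Choose
\begin{itemize}
\item $\pi^*=\hat x^{a^*}/\nu$ with price information;
\item $\pi^*=x/\nu$ with full information;
\item $\pi^*=x^*/\nu^*$ with noise information.
\end{itemize}
In each case $\pi^*\in\Pad$ and
\[
F(\pi,\gamma^*)\le F(\pi^*,\gamma^*)\le F(\pi^*,\gamma)\qquad\text{for all }\pi\in\Pad,\ \gamma\in\Gamma .
\]
If $\nu_0>\bar\zeta$, the conclusion holds for price information, and for full information, with $\nu^*=\nu^{\kappa^*}$ for some Borel function $\kappa^*:[0,T]\to[\ul\kappa,\bar\kappa]$.
\end{theorem}

The process $\nu^*$ does not dominate the other variance models pathwise. We compare them through the convexity of $G_a$ and the monotonicity of its gradient. This is in the spirit of convex-order comparisons for diffusions \cite{H,JP}, but here the drifts of the two equations are not ordered.

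\begin{lemma}\label{lem:G}
Let $a\in\cA$, and let $w,w'\ge0$ be bounded Borel functions. Let $\Sigma$ belong to $w$. Then
\begin{align}
G_a(w)&=\frac12\int w(m^2+v)+\log\E\exp\Big(-\frac12\int wZ^2\Big),\label{eq:CM}\\
|G_a(w')-G_a(w)|&\le\frac12\|m^2+v\|_\infty\int|w'-w|,\label{eq:lip}\\
G_a(w')-G_a(w)&\ge\frac12\int(w'-w)(m^2+v-\Sigma).\label{eq:grad}
\end{align}
Moreover, each $\Sigma_t$ is nonincreasing in $w$ for the pointwise order.
\end{lemma}
\begin{proof}
Let $P,\beta$ belong to $w$, and $P'$ to $w'$. By \eqref{eq:P} and \eqref{eq:beta},
\[
\frac d{dt}\log(1+P'\beta)=\sigma^2\beta-w'P'+(w'-w)\frac{P'}{1+P'\beta}.
\]
The left side integrates to zero. The case $w'=w$ gives $\int wP=\int\sigma^2\beta$, and the general case then gives
\begin{equation}\label{eq:diff}
G_a(w')-G_a(w)=\frac12\int(w'-w)\Big(m^2+v-\frac{P'}{1+P'\beta}\Big).
\end{equation}
As $0\le P'\le v$, this proves \eqref{eq:lip}.

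Formula \eqref{eq:CM} is a form of the Cameron--Martin formula. Indeed, by It\^o's formula,
\[
\exp\Big(-\frac12\int_0^tw_sZ_s^2\,ds-\frac12\beta_tZ_t^2-\frac12\int_t^T\sigma_s^2\beta_s\,ds\Big)
\]
is a bounded local martingale. So $\E\exp(-\frac12\int wZ^2)=\exp(-\frac12\int\sigma^2\beta)=\exp(-\frac12\int wP)$.

By \eqref{eq:CM} and H\"older's inequality, $G_a$ is convex. With $w^\varepsilon=w+\varepsilon(w'-w)$ and $0<\varepsilon\le1$, we thus have $G_a(w')-G_a(w)\ge(G_a(w^\varepsilon)-G_a(w))/\varepsilon$. Apply \eqref{eq:diff} to $w^\varepsilon$ and let $\varepsilon\downarrow0$. The corresponding solutions of \eqref{eq:P} converge uniformly to $P$, and \eqref{eq:grad} follows.

Finally, by comparison for scalar differential equations, increasing $w$ decreases $P$ and increases $\beta$. Both changes decrease $\Sigma$.
\end{proof}

\begin{lemma}\label{lem:shift}
Let $\nu\in\cN_0$ have coefficients $(\kappa,\zeta,\xi)$. Let $\nu'=\nu^{\kappa'}$, where either $\kappa'=\kappa$, or $\kappa'=\bar\kappa$ and $\nu_0\le\bar\zeta$. Let $f\ge0$ be a nonincreasing Borel functional on positive continuous paths, with $\E f(\nu')<\infty$. Then
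\[
\E[f(\nu')\,\nu_t]\le\E[f(\nu')\,\nu'_t],\qquad 0\le t\le T .
\]
\end{lemma}
\begin{proof}
Since $\ul\xi$ is constant, \eqref{eq:rep} defines $\nu'$ path by path as an increasing function of the increments of $W^\nu$. So $f(\nu')=\phi(W^\nu)$, where $\phi(\omega+\omega')\le\phi(\omega)$ for every continuous nondecreasing $\omega'$ starting at $0$. Fix $t$ and put
\[
h(s)=\E\,\phi\Big(W^\nu+\ul\xi\int_0^\cdot1_{[s,t]}(u)\,du\Big),\qquad0\le s\le t .
\]
This function is nonnegative, nondecreasing and bounded by $\E f(\nu')$.

Under the probability $\cE_{s,t}\cdot\mathbb P_0$, Girsanov's theorem makes $W^\nu$ a Brownian motion plus $\int_0^\cdot\xi_u1_{[s,t]}(u)\,du$. Since $\xi\ge\ul\xi$, we get $\E[\phi(W^\nu)\cE_{s,t}]\le h(s)$, with equality if $\xi\equiv\ul\xi$. Put $\tilde h(0)=\nu_0h(0)$ and $\tilde h(s)=\bar\zeta h(s)$ for $s>0$. By \eqref{eq:rep},
\[
\E[f(\nu')\nu_t]\le\int_{[0,t]}\tilde h\,d\rho_t^\kappa,\qquad
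\E[f(\nu')\nu'_t]=\int_{[0,t]}\tilde h\,d\rho_t^{\kappa'} .
\]
This settles the case $\kappa'=\kappa$. In the other case, $\tilde h$ is nondecreasing and $\rho_t^{\bar\kappa}([0,s])\le\rho_t^\kappa([0,s])$ for all $s$. So the second integral is at least the first.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:saddle}]
Admissibility follows from Lemmas \ref{lem:mom} and \ref{lem:mis}. The left inequality follows from \eqref{eq:square} with price information, and from pointwise maximization in \eqref{eq:F} otherwise. For the right inequality, let $\gamma=(a,\nu)$ and first assume $\nu_0\le\bar\zeta$.

\emph{Price information.} By Lemmas \ref{lem:order} and \ref{lem:mis}, $F(\pi^*,\gamma)\ge\E G_{a^*}(1/\nu)$. For a positive continuous path $z$, let
\[
g_t(z)=\frac{(m^*_t)^2+v^*_t-\Sigma^*_t}{2z_t^2},
\]
where $\Sigma^*$ is computed from $w=1/z$. By Lemma \ref{lem:G}, $g_t$ is nonnegative, nonincreasing, and bounded by a constant times $z_t^{-2}$. Now use \eqref{eq:grad}, the inequality $1/\nu-1/\nu^*\ge(\nu^*-\nu)/(\nu^*)^2$, and Lemma \ref{lem:shift}:
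\[
\E G_{a^*}(1/\nu)-\E G_{a^*}(1/\nu^*)\ge\int_0^T\E\big[g_t(\nu^*)(\nu^*_t-\nu_t)\big]\,dt\ge0 .
\]
All terms are integrable by Lemma \ref{lem:mom}. Since $\E G_{a^*}(1/\nu^*)=F(\pi^*,\gamma^*)$, the claim follows.

\emph{Full information.} Lemma \ref{lem:order} gives $m^2+v\ge(m^*)^2+v^*$. The preceding argument therefore applies with $P^*$ and $\Sigma^*$ replaced by $0$.

\emph{Noise information.} By Lemma \ref{lem:order},
\[
\E[x^*_tx_t]=m^*_tm_t+\int_0^t\ul\sigma\,\sigma_s\,e^{-\bar\theta(t-s)-\int_s^t\theta}\,ds\ge\E(x^*_t)^2 .
\]
Lemma \ref{lem:shift} with $f(z)=z_t^{-2}$ gives $\E[\nu_t/(\nu_t^*)^2]\le\E[1/\nu^*_t]$. By independence,
\[
F(\pi^*,\gamma)=\int\Big(\E[x^*x]\,\E\frac1{\nu^*}-\frac12\E(x^*)^2\,\E\frac{\nu}{(\nu^*)^2}\Big)\ge F(\pi^*,\gamma^*).
\]

Now let $\nu_0>\bar\zeta$. With price or full information, the argument above with $\kappa'=\kappa$ gives $F(\pi^*,\gamma)\ge F(\pi^*,(a^*,\nu^\kappa))$. It remains to minimize the right side over $\kappa$, which ranges over a weakly compact subset of $L^2[0,T]$. If $\kappa_n\to\kappa$ weakly, then $\int_s^t\kappa_n\to\int_s^t\kappa$ uniformly, and $\nu_t^{\kappa_n}\to\nu_t^\kappa$ for each path by \eqref{eq:rep}. Also $1/\nu^{\kappa_n}_t\le e^{\bar\kappa T}/(\nu_0\cE_{0,t})$, where $\cE$ is formed with $\ul\xi$. By dominated convergence and \eqref{eq:lip}, the right side is weakly continuous, so a minimizer $\kappa^*$ exists.
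\end{proof}

\begin{remark}
The least favourable level equals $r$ after time $\tau$, so it need not be an endpoint of $I$. Even then, the investor profits from the fluctuations of the drift. For example, assume (H) and price information, and let $\cN$ consist of all variance models bounded by a constant $\bar\nu$. By Theorem \ref{thm:main} and \eqref{eq:diff}, $V_-=G_{a^*}(1/\bar\nu)$. Passing to the stationary values of $m^*,v^*,P^*$ gives
\[
\lim_{T\to\infty}\frac{V_-}T=\frac{\operatorname{dist}(r,I)^2}{2\bar\nu}+\frac{\big(\sqrt{\bar\theta^2+\ul\sigma^2/\bar\nu}-\bar\theta\big)^2}{4\bar\theta}.
\]
The second term is the known growth rate for a centred OU drift with correctly specified parameters; see \cite[Remark 2.5]{BLA}.
\end{remark}

\section{Necessity of the Condition}

In this section we assume price information and prove Theorem \ref{thm:main}(iii). We construct two variance models that are equally unfavourable but call for different drift parameters. The first lemma shows that this produces a gap.

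\begin{lemma}\label{lem:gap}
Suppose that $V_-=V_+$. Let $\gamma^i=(a^i,\nu^i)\in\Gamma$, $i=1,2$, have equivalent priors and satisfy $J(\gamma^i)=V_+$. Then $a^1=a^2$.
\end{lemma}
\begin{proof}
Take $\pi_n$ with $\inf_\Gamma F(\pi_n,\cdot)\to V_+$. By \eqref{eq:square}, a subsequence converges to $\pi^{a^i}$ almost everywhere for $dt\otimes Q^{\gamma^i}$, for both $i$. The priors are equivalent, so the continuous processes $\hat x^{a^1}$ and $\hat x^{a^2}$ coincide in the model $\gamma^1$. Let $B$ be the innovation of that model. Equation \eqref{eq:filter} gives
\[
\hat x^{a^i}_t=m^i_t+\int_0^te^{-\int_s^t\theta^i}\sqrt{w_s}\,P^i_s\,dB_s,\qquad i=1,2 .
\]
Given $\cV$, these are Wiener integrals with continuous kernels. Hence $m^1=m^2$ and the kernels agree. Taking $s=t$ gives $P^1=P^2$, and this function is positive on $(0,T]$. It follows that $\theta^1=\theta^2$ almost everywhere. The equations for $m$ and $P$ now give $\eta^1=\eta^2$ and $\sigma^1=\sigma^2$.
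\end{proof}

\begin{remark}\label{rem:two}
Let $\mu_0=r$, and let $\Gamma$ consist of two models that differ only in their constant levels $r\pm\delta$, where $\delta>0$. Their values of $J$ are equal. By Lemmas \ref{lem:equiv} and \ref{lem:gap} and Proposition \ref{prop:hull}, $V_-=V_c<V_+$. So the hull cannot be removed for a general parameter set, and Theorem \ref{thm:main}(i) fails without the assumption that $a^*$ is available.
\end{remark}

Let $\cA_0$ be the set of $a\in\cA$ with $\sigma\equiv\ul\sigma$. Identify $a\in\cA_0$ with $(\theta,\theta\eta)$. These pairs are exactly the Borel functions with values in the compact convex set $\{(p,q):\ul\theta\le p\le\bar\theta,\ \ul\eta p\le q\le\bar\eta p\}$. So the weak topology of $L^2$ makes $\cA_0$ compact and metrizable.

\begin{lemma}\label{lem:cpt}
The maps $a\mapsto(m_t,v_t)$ and $a\mapsto J(a,\nu)$ are continuous on $\cA_0$, and $\inf_\cA J(\cdot,\nu)=\min_{\cA_0}J(\cdot,\nu)$.
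\end{lemma}
\begin{proof}
If $a_n\to a$, then $\int_0^t\theta_n\to\int_0^t\theta$ uniformly in $t$. So $m^n\to m$ pointwise and boundedly by \eqref{eq:mean}, and $\sup_t\E|Z^n_t-Z_t|^2\to0$. By \eqref{eq:CM}, $G_{a_n}(w)\to G_a(w)$ for each $w$. Also $0\le G_{a_n}(w)\le M\int w$ for a constant $M$, so $J(\cdot,\nu)$ is continuous by dominated convergence.

Finally, $P$ is nondecreasing in $\sigma$, and $\frac d{dt}(v-P)=-2\theta(v-P)+wP^2$. Hence replacing $\sigma$ by $\ul\sigma$ does not increase $v-P$, and so does not increase $J$.
\end{proof}

If prices are informative only just before time $t$, with total precision $\Lambda$, then $J$ is close to
\[
j_{t,\Lambda}(a)=\frac12\Big(\Lambda(m_t^2+v_t)-\log(1+\Lambda v_t)\Big).
\]
The next lemma realizes this within the GARCH class.

\begin{lemma}\label{lem:approx}
Let $t\in(0,T]$ and $\varepsilon>0$, and let $K\subset(0,\infty)$ be a compact interval. There are GARCH models $\nu^{(\Lambda)}$, $\Lambda\in K$, of the form described in Theorem \ref{thm:main}(iii), such that
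\[
|J(a,\nu^{(\Lambda)})-j_{t,\Lambda}(a)|\le\varepsilon\qquad(a\in\cA_0,\ \Lambda\in K)
\]
and $\Lambda\mapsto\min_{\cA_0}J(\cdot,\nu^{(\Lambda)})$ is continuous.
\end{lemma}
\begin{proof}
For $0<\delta<t$, let $\zeta=\delta/\Lambda$ on $[t-\delta,t)$ and $\zeta=1/\delta$ elsewhere. Uniformly on $\cA_0$, the functions $m,v$ are bounded and Lipschitz, and $\E|Z_s-Z_t|^2\le M|s-t|$. So, as $\delta\downarrow0$,
\[
\int\frac{m^2+v}\zeta\to\Lambda(m_t^2+v_t),\qquad\E\Big|\int\frac{Z^2}\zeta-\Lambda Z_t^2\Big|\to0,
\]
uniformly in $(a,\Lambda)$. The quantity $\E e^{-\Lambda Z_t^2/2}=(1+\Lambda v_t)^{-1/2}$ is bounded away from zero. By \eqref{eq:CM}, we can therefore fix $\delta$ with $|G_a(1/\zeta)-j_{t,\Lambda}(a)|\le\varepsilon/2$ for all $(a,\Lambda)$.

Let $\nu=\nu^{(\Lambda)}$ have coefficients $(\kappa,\zeta,\xi)$, with a constant $\kappa$ that does not depend on $\Lambda$. By \eqref{eq:rep},
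\[
\|\nu_s-\zeta_s\|_{L^2}\le\int_{[0,s]}\|\tilde\zeta_u\cE_{u,s}-\zeta_s\|_{L^2}\,\rho_s^\kappa(du).
\]
As $\kappa\to\infty$, the measure $\rho^\kappa_s$ concentrates near $s$. So for $s\notin\{0,t-\delta,t\}$ the right side tends to zero, boundedly and uniformly in $\Lambda$. By Lemma \ref{lem:mom}, $\|1/\nu_s\|_{L^2}$ is bounded uniformly in $s,\kappa,\Lambda$. The Cauchy--Schwarz inequality gives $\E\int|1/\nu-1/\zeta|\to0$ uniformly in $\Lambda$. By \eqref{eq:lip}, a large $\kappa$ yields the required estimate.

For $\Lambda\le\Lambda'$, formula \eqref{eq:rep} gives $\nu^{(\Lambda')}\le\nu^{(\Lambda)}\le(\Lambda'/\Lambda)\nu^{(\Lambda')}$. Continuity of the minimum now follows from \eqref{eq:lip}.
\end{proof}

From now on, (H) fails and $\ul\theta<\bar\theta$. The functions $J$ and $j_{t,\Lambda}$ are invariant under reflection about $r$, so we may assume that $b=\ul\eta-r$ and $c=\ul\eta-\mu_0$ are positive. Slow reversion then keeps the mean drift small, whereas fast reversion keeps its variance small. The best compromise depends on the time at which prices are informative.

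\begin{lemma}\label{lem:windows}
There are $0<t_1<T_0$ with $ce^{-\ul\theta t_1}\le b/2$ such that, for all $T\ge T_0$ and $\Lambda>0$, the functions $j_{t_1,1}$ and $j_{T,\Lambda}$ have no common minimizer in $\cA_0$.
\end{lemma}
\begin{proof}
Let $\psi(v)=v-\log(1+v)$, which is strictly increasing on $[0,\infty)$. If $\theta=\ul\theta$ on $[0,t]$ and $ce^{-\ul\theta t}\le b/2$, then \eqref{eq:env} gives
\[
2j_{t,1}(a)\ge(b-ce^{-\ul\theta t})^2+\psi\Big(\frac{\ul\sigma^2(1-e^{-2\ul\theta t})}{2\ul\theta}\Big).
\]
As $t\to\infty$, the right side tends to $b^2+\psi(\ul\sigma^2/(2\ul\theta))$. On the other hand, $2j_{t,1}(a^*)$ tends to the smaller number $b^2+\psi(\ul\sigma^2/(2\bar\theta))$. So we can fix $t_1$, with $ce^{-\ul\theta t_1}\le b/2$, such that no minimizer of $j_{t_1,1}$ has $\theta=\ul\theta$ almost everywhere on $[0,t_1]$.

We show that every minimizer of $j_{T,\Lambda}$ has this property when $T>t_1$ is large. Let $a\in\cA_0$ satisfy $\delta:=\int_0^{t_1}(\theta_s-\ul\theta)\,ds>0$. Define $a'\in\cA_0$ by $\eta'\equiv\ul\eta$, $\theta'=\ul\theta$ on $[0,t_1]$ and $\theta'=\theta$ afterwards. Put $\varepsilon=e^{-\int\theta'}\le e^{-\ul\theta T}$. By \eqref{eq:mean}, $m'_T=b-c\varepsilon\ge b/2$ and $m_T\ge b-c\varepsilon e^{-\delta}$. Thus
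\[
m_T^2-(m'_T)^2\ge2m'_T(m_T-m'_T)\ge bc\,\varepsilon\,(1-e^{-\delta}).
\]
By \eqref{eq:cov},
\[
0\le v'_T-v_T\le\ul\sigma^2(1-e^{-2\delta})\int_0^{t_1}e^{-2\int_s^T\theta'}ds\le2\ul\sigma^2t_1e^{2\ul\theta t_1}\varepsilon^2(1-e^{-\delta}).
\]
The map $v\mapsto\psi(\Lambda v)$ is $\Lambda$-Lipschitz. Therefore
\[
2\big(j_{T,\Lambda}(a)-j_{T,\Lambda}(a')\big)\ge\Lambda\varepsilon(1-e^{-\delta})\big(bc-2\ul\sigma^2t_1e^{2\ul\theta t_1}e^{-\ul\theta T}\big).
\]
This is positive for $T\ge T_0$, with $T_0$ independent of $a$ and $\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Let $T\ge T_0$. All minima below are over $\cA_0$. By \eqref{eq:env}, there is a constant $M$ with $\Lambda b^2/8\le j_{t,\Lambda}\le M\Lambda$ for $t_1\le t\le T$. So we can choose $K=[\Lambda_-,\Lambda_+]\subset(0,\infty)$ with
\[
\min j_{T,\Lambda_-}<\min j_{t_1,1}<\min j_{T,\Lambda_+}.
\]
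Apply Lemma \ref{lem:approx} with $\varepsilon=1/n$, first to $(t_1,\{1\})$ and then to $(T,K)$. Let $\nu^{1,n}$ be the model given by the first application. For large $n$, the intermediate value theorem gives $\Lambda_n\in K$ such that the model $\nu^{2,n}=\nu^{(\Lambda_n)}$ from the second application satisfies
\[
\min J(\cdot,\nu^{1,n})=\min J(\cdot,\nu^{2,n}).
\]
By Lemma \ref{lem:cpt}, this common value is $V_+$ for $\Gamma_n=\cA\times\{\nu^{1,n},\nu^{2,n}\}$. By Lemma \ref{lem:equiv}, all priors of $\Gamma_n$ are equivalent.

Suppose that $V_-=V_+$ for each of these $\Gamma_n$. By Lemma \ref{lem:gap}, the two minima are attained at the same $a_n\in\cA_0$. Then $a_n$ minimizes both $j_{t_1,1}$ and $j_{T,\Lambda_n}$ up to $2/n$. Let $(a,\Lambda)$ be a limit point of $(a_n,\Lambda_n)$ in the compact space $\cA_0\times K$. By joint continuity, $a$ minimizes both $j_{t_1,1}$ and $j_{T,\Lambda}$. This contradicts Lemma \ref{lem:windows}. Hence $V_-<V_+$ for some $\Gamma_n$.
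\end{proof}

\section{Conclusion}
For a logarithmic investor who sees only prices and is uncertain about the speed of an OU drift, condition (H) is exactly what is needed for the minimax identity to hold without mixing, for all horizons and all sets of variance laws. Under (H), she runs the Kalman--Bucy filter for the fastest reversion, the smallest noise and the mean path closest to the interest rate. She needs no model for the variance. If the variance is a GARCH diffusion that starts at or below its largest level, the worst case has the fastest speed, the largest level and the smallest volatility of variance. Our proofs use logarithmic utility, the independence of the three sources of noise, and drift parameters that do not react to the drift or to the returns. We make no claim without these assumptions.

\end{document}
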